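\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cCf}{\cC_{\mathrm{full}}}
\newcommand{\ep}{\epsilon}
\newcommand{\zeq}{z^{\mathrm{eq}}}
\newcommand{\tz}{\tilde z}
\newcommand{\T}{^\top}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\fin}{\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{When Is Faster Safer? Nesting of Maximal Safe Sets\\ under Singular Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The safe sets certified by lifting a reduced-order barrier function to a singularly perturbed system grow as the fast dynamics are accelerated. We ask whether the set of all safe initial states does the same. We consider smooth systems with a compact constraint set, a stable boundary layer and a reduced model that points strictly inward, and we compare two sufficiently small timescale parameters $\ep_1<\ep_2$. For bounded fast states, a state that is safe for $\ep_2$ can be unsafe for $\ep_1$ only within distance $O(\ep_1\ep_2)$ of the constraint boundary, and this order is attained. We then classify single integrators commanded through a stable, observable linear inner loop with unit static gain. On a connected constraint set, the maximal safe sets are nested for every safe policy if and only if the set is convex and the inner loop is a first-order lag with the same time constant on all axes. If the constraint set surrounds an obstacle in dimension at least two and the inner loop is of any other type, nesting fails for every safe policy and every sufficiently small pair $\ep_1<\ep_2$.
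\end{abstract}

\section{Introduction}

Safety filters are usually designed on a model that omits the fastest parts of the control loop, such as motor currents, tracking controllers and iterative solvers. Control Barrier Functions (CBFs) are the standard design tool~\cite{ames2019}, and the survey~\cite{cohen2024} describes how a CBF for the simplified model yields guarantees for the complete one. In~\cite{molnar2022}, the barrier is combined with a Lyapunov function of the tracking error, and~\cite{ames2026} derives such certificates from a general composition principle. Other works make the timescale parameter $\ep$ explicit. The paper~\cite{dallanese2026} bounds the distance between the trajectories produced by a dynamic safety filter and by its ideal counterpart. The paper~\cite{krishnamurthy2026} proves practical safety for small $\ep$, and strict safety under conditions on the initial state.

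Our starting point is the work of Di Gregorio, Carnevale and Notarstefano~\cite{source}, which extends~\cite{conference}. They construct forward invariant sets $\cCf(\ep)$ for a general slow--fast interconnection and prove that these sets are nested: a state certified for one value of $\ep$ stays certified for every smaller value. This property belongs to the certificate, and it gives no information on states that are safe but not certified. The difference matters when safety is verified directly at one value of $\ep$, by reachability analysis or by a test, and the hardware is later made faster. It also matters when a critical value of $\ep$ is sought by bisection. Both procedures presume that the \emph{maximal} safe sets are nested.

Maximal safe sets are classical objects, and we borrow two ideas from their theory. The first is that stability makes a finite horizon sufficient to decide safety~\cite{gilbert1991}. The second is that the boundary of the maximal set is governed by trajectories tangent to the constraint~\cite{dedona2013}. For singularly perturbed control systems, viability in the limit $\ep\to0$ is studied in~\cite{gaitsgory2006}. In fluid mechanics, the simulations of~\cite{bec2020} show that the capture of inertial particles by a sphere need not be monotone in their response time, in a model whose drift itself depends on that time. To our knowledge, the inclusion between the maximal safe sets for two small positive values of $\ep$ has not been investigated.

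This paper studies that inclusion for smooth systems with a compact constraint set, a stable boundary layer and a strictly inward reduced model. There are three results, all for sufficiently small $\ep_1<\ep_2$.
First, for bounded fast states, nesting can fail only in a collar of width $O(\ep_1\ep_2)$, and the resulting constraint violation is $O(\ep_1(\ep_2-\ep_1))$. Both orders are attained. We trace the failure to boundary-layer motions that start on the constraint and come back to graze it, and we give sign conditions on these motions for nesting and for its failure.
Second, for systems affine in the fast state and the input, and under a static gain condition, nesting on bounded sets holds for every safe policy exactly when an eigenvector condition holds on the boundary.
Third, we treat a single integrator commanded through a stable, observable linear inner loop with unit static gain. On a connected constraint set, nesting holds on the whole state space for every safe policy if and only if the set is convex and the loop is a first-order lag with a single time constant. With any other such loop, a bounded obstacle in dimension at least two destroys nesting for \emph{every} safe policy, although the certified sets of~\cite{source} remain nested.

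Section~\ref{sec:prelim} introduces maximal safe sets, and Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:scenarios} describes the system classes of interest. Section~\ref{sec:results} states the results and illustrates them on an explicit example, and Section~\ref{sec:applications} applies them to the two scenarios of~\cite{source}. The proofs of the theorems are in the Appendix.

\paragraph*{Notation}
We write $\R_+=[0,\infty)$, and $\norm{\cdot}$ is the Euclidean or induced norm. Smooth means $C^\infty$. The symbol $\nabla$ denotes a gradient or a Jacobian, $\nabla^2$ a Hessian, and $\nabla_x,\nabla_z$ partial derivatives of the same kind.

\section{Preliminaries on Maximal Safe Sets}\label{sec:prelim}

Once a feedback policy has been fixed, the interconnections of~\cite{source} take the form
\begin{equation}\label{eq:sys}
\dot x=f(x,z),\qquad \ep\dot z=g(z,x),
\end{equation}
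with slow state $x\in\R^n$, fast state $z\in\R^p$ and $\ep>0$. The slow state must remain in $\cC:=\{x\mid h(x)\ge0\}$, and we set $\partial\cC:=\{x\mid h(x)=0\}$. We denote initial states by $w=(x_0,z_0)$ and the slow component of the corresponding solution by $x_\ep(t)$.

\begin{definition}[Maximal Safe Set]
The set $\cM(\ep)$ consists of all $w\in\cC\times\R^p$ whose solution exists and satisfies $x_\ep(t)\in\cC$ for all $t\ge0$.\fin
\end{definition}

Thus $\cM(\ep)$ is the largest forward invariant subset of $\cC\times\R^p$. The sets of~\cite[Thm.~1]{source} satisfy
\begin{equation}\label{eq:certified}
\cCf(\ep_2)\subseteq\cCf(\ep_1)\subseteq\cM(\ep_1)
\end{equation}
for small $\ep_1\le\ep_2$. A state in $\cM(\ep_2)\setminus\cM(\ep_1)$ is therefore missed by $\cCf(\ep_2)$, and by any other nested family of invariant sets.

\section{Nesting of Maximal Safe Sets: Problem Statement}\label{sec:problem}

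\subsection{Assumptions and Nesting Properties}

\begin{assumption}\label{ass:smooth}
The maps $f,g,h$ are smooth, $\cC$ is nonempty and compact, and $\nabla h\ne0$ on $\partial\cC$.\fin
\end{assumption}

\begin{assumption}\label{ass:bl}
There is a smooth map $\zeq$, defined near $\cC$, with $g(\zeq(x),x)=0$. For every $x\in\cC$, the matrix $\nabla_zg(\zeq(x),x)$ is Hurwitz and all solutions of $dz/d\tau=g(z,x)$ converge to $\zeq(x)$ as $\tau\to\infty$.\fin
\end{assumption}

The rate of change of the constraint along~\eqref{eq:sys} is $q(x,z):=\nabla h(x)\T f(x,z)$.

\begin{assumption}\label{ass:inward}
The margin $\eta(x):=q(x,\zeq(x))$ is positive for all $x\in\partial\cC$.\fin
\end{assumption}

For smooth data, these conditions follow from the assumptions of~\cite{source}. We want to decide when the following properties hold.

\begin{definition}[Nesting]
The maximal safe sets are \emph{globally nested} if there is $\bar\ep>0$ such that $\cM(\ep_2)\subseteq\cM(\ep_1)$ whenever $0<\ep_1\le\ep_2<\bar\ep$. They are \emph{semiglobally nested} if, for every compact $\cK\subseteq\cC\times\R^p$, there is $\bar\ep>0$ such that $\cM(\ep_2)\cap\cK\subseteq\cM(\ep_1)$ whenever $0<\ep_1\le\ep_2<\bar\ep$.\fin
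\end{definition}

\subsection{Grazing Returns of the Boundary Layer}

In the time $\tau=t/\ep$, system~\eqref{eq:sys} reads
\begin{equation}\label{eq:fast}
x'=\ep f(x,z),\qquad z'=g(z,x).
\end{equation}
Its flow $\phi(\tau,\ep,w)$ is smooth in all arguments, including at $\ep=0$, where it is the boundary-layer flow. Define the mean rate
\[
Q(\tau,\ep,w):=\int_0^1q(\phi(s\tau,\ep,w))\,ds .
\]
Then
\begin{equation}\label{eq:identity}
h(x_\ep(\ep\tau))=h(x_0)+\ep\tau\,Q(\tau,\ep,w).
\end{equation}
Since $Q(0,\ep,w)=q(w)$ does not depend on $\ep$, there is a smooth function $\Gamma$ such that
\begin{equation}\label{eq:Gamma}
\partial_\ep Q(\tau,\ep,w)=\tau\,\Gamma(\tau,\ep,w).
\end{equation}
We write $Q_0(\tau,w):=Q(\tau,0,w)$ and $\gamma(\tau,w):=\Gamma(\tau,0,w)$. From $\partial_\tau Q(0,\ep,w)=\frac12(\ep\nabla_xq\T f+\nabla_zq\T g)$ we obtain
\begin{equation}\label{eq:atzero}
\partial_\tau Q_0(0,w)=\tfrac12\nabla_zq\T g,\qquad \gamma(0,w)=\tfrac12\nabla_xq\T f .
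\end{equation}

\begin{definition}[Grazing Return]\label{def:return}
A state $w\in\partial\cC\times\R^p$ has a \emph{grazing return} at $\tau\ge0$ if $Q_0(\cdot,w)\ge0$ on $\R_+$ and $Q_0(\tau,w)=\partial_\tau Q_0(\tau,w)=0$. The number $\gamma(\tau,w)$ is the \emph{clearance} of this return. The state $w$ is \emph{reversing} if $q(w)>0$, it has at least one grazing return, and all its grazing returns have positive clearance.\fin
\end{definition}

At a return with $\tau>0$, the motion starts on $\partial\cC$ and, to first order in $\ep$, stays safe and touches $\partial\cC$ again. The actual value of $h$ at that moment is $\ep^2\tau^2\gamma+O(\ep^3)$. A return at $\tau=0$ is the limiting case in which the two contacts merge.

There are no grazing returns if
\begin{equation}\label{eq:crossing}
x\in\partial\cC,\quad q(x,z)=0\quad\Longrightarrow\quad\nabla_zq(x,z)\T g(z,x)>0 .
\end{equation}
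Indeed, $Q_0(\cdot,w)\ge0$ gives $q(w)\ge0$, and~\eqref{eq:crossing} then keeps $q$ positive along the boundary layer for $\tau>0$. A return at $\tau=0$ is excluded by~\eqref{eq:atzero}.

\section{Motivating Scenarios}\label{sec:scenarios}

\subsection{Plants with Affine Actuator Dynamics}

Many electromechanical systems, including the robotic arm of~\cite{source}, have the form
\begin{equation}\label{eq:affine}
\dot x=f_0(x)+F(x)z,\qquad \ep\dot z=g_0(x)+A(x)z+B(x)\pi(x),
\end{equation}
where the coefficients are smooth and $A(x)$ is Hurwitz for $x\in\cC$. Assumption~\ref{ass:bl} then holds for every smooth policy $\pi:\R^n\to\R^m$. We call a policy \emph{safe} if it is smooth and Assumption~\ref{ass:inward} holds. The fast state enters the rate $q$ through the vector
\[
c(x):=F(x)\T\nabla h(x).
\]

\subsection{Velocity Commands Tracked by an Inner Loop}

In layered architectures such as~\cite{molnar2022}, the policy prescribes a velocity and an inner loop tracks it. A linear inner loop gives the following special case of~\eqref{eq:affine}:
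\begin{equation}\label{eq:layered}
\dot x=Fz,\qquad\ep\dot z=Az+B\pi(x).
\end{equation}
Here the matrices are constant, $A$ is Hurwitz, $(F,A)$ is observable, and $-FA^{-1}B=I_n$. The reduced model is $\dot x=\pi(x)$, so a smooth policy is safe exactly when $\nabla h\T\pi>0$ on $\partial\cC$. Every such closed loop satisfies the hypotheses of~\cite{source}, with a steep linear function in the CBF inequality.

We call the inner loop a \emph{uniform first-order lag} if $p=n$ and $A=-aI$ for some $a>0$. Taking $Fz$ as the fast state and rescaling $\ep$, the system then becomes
\begin{equation}\label{eq:lag}
\dot x=z,\qquad\ep\dot z=\pi(x)-z .
\end{equation}

\section{Nesting of Maximal Safe Sets: Main Results}\label{sec:results}

We begin with the general nonlinear system.

\begin{theorem}\label{th:general}
Let system~\eqref{eq:sys} satisfy Assumptions~\ref{ass:smooth}--\ref{ass:inward}.
\begin{enumerate}
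\item \textbf{Approximate nesting.} For every compact $\cK\subseteq\cC\times\R^p$ there are $K_1,\bar\ep>0$ such that, for $0<\ep_1<\ep_2<\bar\ep$ and $w\in\cM(\ep_2)\cap\cK$,
\begin{equation}\label{eq:approx}
\inf_{t\ge0}h(x_{\ep_1}(t))\ge-(\ep_2-\ep_1)\max\Big\{0,\;K_1\ep_1-\frac{h(x_0)}{\ep_2}\Big\}.
\end{equation}
In particular, $w\in\cM(\ep_1)$ if $h(x_0)\ge K_1\ep_1\ep_2$.

\item \textbf{Exact nesting.} If every grazing return has negative clearance, the maximal safe sets are semiglobally nested. This holds in particular under~\eqref{eq:crossing}.

\item \textbf{Failure of nesting.} Let $\cK$ be a compact neighborhood, relative to $\cC\times\R^p$, of a reversing state. There are $K_2,\bar\ep>0$ such that, for all $0<\ep_1<\ep_2<\bar\ep$, the set $\cM(\ep_2)\cap\cK$ contains a nonempty open set of states satisfying
\begin{equation}\label{eq:sharp}
h(x_0)>K_2\ep_1\ep_2,\qquad\inf_{t\ge0}h(x_{\ep_1}(t))<-K_2\ep_1(\ep_2-\ep_1).
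\end{equation}
Moreover, some state of $\cM(\ep_2)\cap\cK$ lies in no $\cM(\ep)$ with $\ep<\ep_2$.\fin
\end{enumerate}
\end{theorem}

The proof occupies Appendices~\ref{app:approx}--\ref{app:failure}. The third statement shows that both orders in the first one are attained. The last two statements are not exhaustive: for instance, a return with zero clearance is covered by neither. They are nevertheless enough to give an exact criterion for the class~\eqref{eq:affine}.

\begin{theorem}\label{th:affine}
Consider~\eqref{eq:affine} under Assumption~\ref{ass:smooth}. Suppose that a safe policy exists and that $c\T A^{-1}B\ne0$ at every point of $\partial\cC$ where $c\neq0$. Then the maximal safe sets are semiglobally nested for every safe policy if and only if
\begin{equation}\label{eq:eigen}
c(x)\T A(x)\ \text{is a multiple of}\ c(x)\T\quad\text{for all }x\in\partial\cC .
\end{equation}
If~\eqref{eq:eigen} fails, then for every safe policy $\pi_0$ there is $k\in\R^m$ such that the safe policy $\pi_0(x)+h(x)k$ has a reversing state.\fin
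\end{theorem}

Condition~\eqref{eq:eigen} says that $\dot h$ relaxes as a single exponential in the boundary layer. Theorem~\ref{th:affine} is proved in Appendix~\ref{app:affine}. For the class~\eqref{eq:layered}, we can also treat unbounded fast states and obtain a conclusion for each individual policy.

\begin{theorem}\label{th:layered}
Consider~\eqref{eq:layered} under Assumption~\ref{ass:smooth}.
\begin{enumerate}
\item \textbf{Global nesting.} Let $\cC$ be connected. The maximal safe sets are globally nested for every safe policy if and only if $\cC$ is convex and the inner loop is a uniform first-order lag.

\item \textbf{Obstacle dichotomy.} Let $n\ge2$, and suppose that $\nabla^2h$ is positive definite on the tangent space of $\partial\cC$ at some point. This is the case whenever $\R^n\setminus\cC$ has a bounded component. If the inner loop is a uniform first-order lag, the maximal safe sets are semiglobally nested for every safe policy. Otherwise, every safe policy has a reversing state, and hence $\cM(\ep_2)\setminus\cM(\ep_1)$ has nonempty interior for all sufficiently small $\ep_1<\ep_2$.\fin
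\end{enumerate}
\end{theorem}

The proof occupies Appendices~\ref{app:suff}--\ref{app:obstacle}. The thresholds on $\ep$ depend on the policy, and~\eqref{eq:threshold} gives an explicit one for global nesting. The difficulty in the first statement is that safe velocities can be of order $1/\ep$, so the slow state can cross all of $\cC$ during the fast transient. We differentiate the trajectory with respect to $\ep$ under two different time parametrizations. On a convex set, at least one of the two derivatives has a controlled sign at each contact with the boundary.

\subsection{Geometric Interpretation}

Consider a planar robot whose axes have different time constants:
\[
\dot x=z,\qquad\ep\dot z=\operatorname{diag}(1,2)\,(\pi(x)-z).
\]
Let $h(x)=\frac12(\norm x^2-2)$ near a circular obstacle, and let $\pi$ be a safe policy equal to $(1,0)$ near $x_0=(1,1)$. Take $z_0=(4\ln2-5,\;8-8\ln2)$. For bounded $\tau$ and small $\ep$, the solution is exactly $x_0+\ep\hat x(\tau)$, where
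\[
\hat x(\tau)=\big(\tau-(6-4\ln2)(1-e^{-\tau}),\;\;4(1-\ln2)(1-e^{-2\tau})\big).
\]
Let $Y$ be the sum of the two components of $\hat x$. Then
\[
h(x_\ep(\ep\tau))=\ep Y(\tau)+\tfrac12\ep^2\norm{\hat x(\tau)}^2,\qquad
Y'(\tau)=(1-2e^{-\tau})\big(1-4(1-\ln2)e^{-\tau}\big).
\]
The function $Y$ first increases, then decreases to $Y(\ln2)=0$, and increases afterwards. Since $\hat x(\ln2)\ne0$, the state $(x_0,z_0)$ is reversing.

The robot makes a hop of length proportional to $\ep$ along the tangent line, and the obstacle curves away from that line by an amount proportional to $\ep^2$. If $z_0$ is tilted slightly toward the obstacle, the hop ends just beyond the tangent line. A longer hop can still clear the obstacle, whereas the shorter hop produced by faster actuators ends inside it.

\section{Applications}\label{sec:applications}

\subsection{Robotic Arm with Motor Dynamics}

The two-link arm of~\cite{source} has joint angles $\vartheta$, velocities $\omega$, currents $z$ and dynamics
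\[
\dot\vartheta=\omega,\qquad M(\vartheta)\dot\omega=K_Iz-N(\vartheta,\omega),\qquad\ep L_0\dot z=\pi(\vartheta,\omega)-Rz-K_\omega\omega .
\]
Here $M$ is the inertia matrix, $N$ collects the remaining mechanical forces, and $K_I,K_\omega,R,L_0$ are positive diagonal matrices. Let $\cC\subset\R^4$ satisfy Assumption~\ref{ass:smooth} and admit a safe policy. Theorem~\ref{th:affine} applies with $A=-L_0^{-1}R$, $B=L_0^{-1}$ and $c=K_IM^{-1}\nabla_\omega h$.

By Sard's theorem, some nonempty slice of $\cC$ at fixed $\vartheta$ has $\nabla_\omega h\ne0$ on its boundary. Minimizing linear functions over this slice shows that $c$ takes every direction, so~\eqref{eq:eigen} holds only if $A$ is scalar. Hence the maximal safe sets are semiglobally nested for every safe policy if and only if \emph{the two motors have the same electrical time constant}.

\subsection{Safety Filter Computed by a Gradient Flow}

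The second scenario of~\cite{source} uses a penalized gradient flow. A smooth model of this type is
\[
\dot x=z,\qquad\ep\dot z=-\nabla_z\Big[\tfrac12\norm{z-\pi^{\mathrm{des}}(x)}^2+\Psi\big(x,\nabla h(x)\T z\big)\Big],
\]
with $\Psi$ convex in its second argument. Suppose that Assumptions~\ref{ass:smooth}--\ref{ass:inward} hold. Along the boundary layer, $q=\nabla h\T z$ satisfies
\[
q'=\nabla h\T\pi^{\mathrm{des}}-q-\norm{\nabla h}^2\partial_q\Psi(x,q).
\]
For $x\in\partial\cC$, the right-hand side is strictly decreasing in $q$ and vanishes at $q=\eta(x)>0$. Thus~\eqref{eq:crossing} holds, and the maximal safe sets are semiglobally nested whatever the shape of $\cC$.

\section{Conclusions}

Maximal safe sets need not inherit the nesting of certified safe sets, however large the timescale separation. Under our assumptions, and for bounded fast states, the failure is confined to a collar of width $O(\ep_1\ep_2)$. For velocity commands tracked by the linear inner loops~\eqref{eq:layered}, an obstacle makes the failure unavoidable unless the loop is a uniform first-order lag. In that situation no nested family of certificates can be exact, and a verification at one bandwidth needs a margin such as~\eqref{eq:approx} before it can be transferred to a higher one.

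\appendix

\subsection{Proof of Theorem~\ref{th:general}. Part I: Approximate Nesting}\label{app:approx}

We first show that safety is decided on a bounded interval of fast time.

\begin{lemma}\label{lem:horizon}
For every compact $\cK\subseteq\cC\times\R^p$ there are $T,\ep_0>0$ with the following property. For $w\in\cK$ and $\ep\in[0,\ep_0]$, the solution of~\eqref{eq:fast} exists on $\R_+$, and $\min\{0,h(x(\tau))\}$ is nondecreasing for $\tau\ge T$.\fin
\end{lemma}

\begin{IEEEproof}
Choose a bounded open neighborhood $\mathcal N$ of $\cC$ on whose closure $\zeq$ is smooth, $J(x):=\nabla_zg(\zeq(x),x)$ is Hurwitz, and $\eta(x)>0$ wherever $h(x)\le0$. Choose $\delta>0$ with $h<-\delta$ on the boundary of $\mathcal N$. Let $E(x)$ solve $J\T E+EJ=-I$, and set
\[
U(x,z):=(z-\zeq(x))\T E(x)(z-\zeq(x)).
\]
For small $\rho>0$, two properties hold on the compact set $\{x\in\overline{\mathcal N},\,U\le\rho\}$: we have $q>0$ wherever $h\le0$, and $\nabla_zU\T g<0$ wherever $U=\rho$.

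By the first property, $\min\{0,h\}$ is nondecreasing along~\eqref{eq:fast} in this set. By the second, $U'<0$ where $U=\rho$, provided that $\ep\ge0$ is small. Hence the bounded open set
\[
\cT:=\{(x,z)\mid x\in\mathcal N,\ h(x)>-\delta,\ U(x,z)<\rho\}
\]
is forward invariant. The open sets $\{w\mid\phi(T,0,w)\in\cT\}$ increase with $T$ and cover $\cK$ by Assumption~\ref{ass:bl}, so one of them contains $\cK$. For this $T$, continuous dependence gives $\phi(T,\ep,\cK)\subseteq\cT$ for all small $\ep$.
\end{IEEEproof}

Let $K_1>0$ bound $\tau^2|\Gamma|$ on $[0,T]\times[0,\ep_0]\times\cK$, and set $\bar\ep:=\ep_0$. If $w\in\cM(\ep_2)\cap\cK$, then~\eqref{eq:identity} gives $\tau Q(\tau,\ep_2,w)\ge-h(x_0)/\ep_2$. Using~\eqref{eq:Gamma}, we obtain for $\tau\in[0,T]$
\[
h(x_{\ep_1}(\ep_1\tau))\ge h(x_0)-\ep_1\Big(\frac{h(x_0)}{\ep_2}+K_1(\ep_2-\ep_1)\Big)=(\ep_2-\ep_1)\Big(\frac{h(x_0)}{\ep_2}-K_1\ep_1\Big).
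\]
Lemma~\ref{lem:horizon} covers $\tau\ge T$, and~\eqref{eq:approx} follows.

\subsection{Proof of Theorem~\ref{th:general}. Part II: Exact Nesting}\label{app:exact}

Suppose that nesting fails on a compact set $\cK$. Then there are $\ep_{1,k}<\ep_{2,k}\to0$ and $w_k\in\cK\cap\cM(\ep_{2,k})$ with $w_k\notin\cM(\ep_{1,k})$. Let $h_k\ge0$ be the value of $h$ at the slow component of $w_k$. By Lemma~\ref{lem:horizon}, there are $\tau_k\in(0,T]$ such that
\begin{equation}\label{eq:violation}
h_k+\ep_{1,k}\tau_kQ(\tau_k,\ep_{1,k},w_k)<0 .
\end{equation}
Passing to a subsequence, let $w_k\to\bar w$ and $\tau_k\to\bar\tau$.

Part I gives $h_k<K_1\ep_{1,k}\ep_{2,k}$, so $\bar w\in\partial\cC\times\R^p$. For each fixed $\tau>0$ we have $\tau Q(\tau,\ep_{2,k},w_k)\ge-h_k/\ep_{2,k}\to0$, so $Q_0(\cdot,\bar w)\ge0$ on $\R_+$. On the other hand, \eqref{eq:violation} gives $Q(\tau_k,\ep_{1,k},w_k)<0$. Hence $Q_0(\bar\tau,\bar w)=0$. There are two cases.

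\emph{Case 1: $\partial_\tau Q_0(\bar\tau,\bar w)=0$.} Then $\bar w$ has a grazing return at $\bar\tau$, so $\Gamma<0$ near $(\bar\tau,0,\bar w)$. For large $k$, \eqref{eq:Gamma} yields
\[
Q(\tau_k,\ep_{2,k},w_k)<Q(\tau_k,\ep_{1,k},w_k)<0 .
\]
Thus~\eqref{eq:violation} also holds with $\ep_{2,k}$ in place of $\ep_{1,k}$. This contradicts $w_k\in\cM(\ep_{2,k})$.

\emph{Case 2: $\partial_\tau Q_0(\bar\tau,\bar w)\ne0$.} Since $Q_0(\cdot,\bar w)\ge0$, we must have $\bar\tau=0$ and $\partial_\tau Q_0(0,\bar w)>0$. We now compare the solutions from $w_k$ at the same original time $t_k:=\ep_{1,k}\tau_k$. For $\ep\in[\ep_{1,k},\ep_{2,k}]$ we have $t_k/\ep\le\tau_k\to0$. Therefore, for large $k$,
\[
\frac{d}{d\ep}Q(t_k/\ep,\ep,w_k)=-\frac{t_k}{\ep^2}\big(\partial_\tau Q-\ep\Gamma\big)<0
\]
on this whole interval. By~\eqref{eq:identity}, $h(x_{\ep_{2,k}}(t_k))<h(x_{\ep_{1,k}}(t_k))<0$, which is again a contradiction.

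\subsection{Proof of Theorem~\ref{th:general}. Part III: Failure of Nesting}\label{app:failure}

Let $\bar w=(\bar x,\bar z)$ be the reversing state. The function $Q_0(\cdot,\bar w)$ is positive at $0$ and tends to $\eta(\bar x)>0$ at infinity. Its zero set $\cZ$ is thus a nonempty compact subset of $(0,\infty)$, and each zero is a grazing return. Enlarge the horizon $T$ of Lemma~\ref{lem:horizon} so that $\cZ\subset(0,T)$. By continuity, there are $K_2>0$ and an open set $\mathcal I$ with $\cZ\subset\mathcal I\subset(0,T)$ such that, for all $(\ep,w)$ near $(0,\bar w)$,
\begin{equation}\label{eq:nearZ}
\tau^2\Gamma(\tau,\ep,w)>3K_2\quad(\tau\in\mathcal I),\qquad Q(\tau,\ep,w)>0\quad(\tau\in[0,T]\setminus\mathcal I).
\end{equation}

Let $Z(s)$ be the boundary-layer solution at $\bar x$ with $Z(0)=\bar z$, extended to small negative $s$. Set $Y(s):=\int_0^sq(\bar x,Z(\sigma))\,d\sigma$. Then $Y\ge0$ on $\R_+$, $Y=0$ on $\cZ$, and
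\[
\tau Q_0\big(\tau,(\bar x,Z(s))\big)=Y(\tau+s)-Y(s).
\]
Fix $s_0\in(0,\min\cZ)$ so small that $Y'>0$ on $[-s_0,s_0]$, and that the states $(\bar x,Z(s))$, $|s|\le s_0$, lie in the relative interior of $\cK$ and in the interior of the region where~\eqref{eq:nearZ} holds. Since $Y(-s_0)<0<Y(s_0)$, we get
\begin{equation}\label{eq:signs}
\min_{[0,T]}Q_0\big(\cdot,(\bar x,Z(-s_0))\big)>0>\min_{[0,T]}Q_0\big(\cdot,(\bar x,Z(s_0))\big).
\end{equation}

For small $\ep_1<\ep_2$, choose $x^\circ$ near $\bar x$ on the inward normal so that $h(x^\circ)=2K_2\ep_1\ep_2$. Put $w_s:=(x^\circ,Z(s))$ and
\[
\mu(w):=\min_{\tau\in[0,T]}\Big\{\frac{h(x_0)}{\ep_2}+\tau Q(\tau,\ep_2,w)\Big\}.
\]
By Lemma~\ref{lem:horizon}, a state $w\in\cK$ is in $\cM(\ep_2)$ exactly when $\mu(w)\ge0$. Since $0<h(x^\circ)/\ep_2<2K_2\ep_2$, \eqref{eq:signs} gives $\mu(w_{-s_0})>0>\mu(w_{s_0})$ for small $\ep_2$, uniformly in $\ep_1$.

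Let $s^*$ be the smallest zero of $s\mapsto\mu(w_s)$ in $[-s_0,s_0]$, and let $\tau^*$ attain the minimum there. Then $\tau^*Q(\tau^*,\ep_2,w_{s^*})=-2K_2\ep_1<0$, so $\tau^*\in\mathcal I$. By~\eqref{eq:Gamma} and~\eqref{eq:nearZ}, the solution from $w_{s^*}$ satisfies
\[
\frac{h(x_{\ep_1}(\ep_1\tau^*))}{\ep_1}<2K_2\ep_2-2K_2\ep_1-3K_2(\ep_2-\ep_1)=-K_2(\ep_2-\ep_1).
\]
This inequality persists for $s$ slightly below $s^*$, where also $\mu(w_s)>0$. All inequalities are now strict, so a neighborhood of such a $w_s$ lies in $\cM(\ep_2)\cap\cK$ and satisfies~\eqref{eq:sharp}.

For the last claim, \eqref{eq:signs} provides, for small $\ep_2$, a state $w=(\bar x,Z(s))$ with $\min_{[0,T]}Q(\cdot,\ep_2,w)=0$. This state belongs to $\cM(\ep_2)$. The minimum is attained in $\mathcal I$, where $Q$ is strictly increasing in $\ep$. Hence $w\notin\cM(\ep)$ for every $\ep<\ep_2$.

\subsection{Proof of Theorem~\ref{th:affine}}\label{app:affine}

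Fix a safe policy and a point $\bar x\in\partial\cC$, and evaluate $A,B,c,\eta$ at $\bar x$. We identify the state $(\bar x,z)$ with $\tz:=z-\zeq(\bar x)$. Then $q=\eta+c\T\tz$, and the boundary layer is $\tz'=A\tz$.

Assume~\eqref{eq:eigen}. If $c=0$, then $q$ never vanishes. Otherwise $c\T A=-ac\T$ with $a>0$, and $q=0$ implies $\nabla_zq\T g=-ac\T\tz=a\eta>0$. Thus~\eqref{eq:crossing} holds, and Theorem~\ref{th:general} gives semiglobal nesting.

For the converse, we construct grazing returns of arbitrarily short duration. We have
\[
Q_0(\tau,\tz)=\eta+\int_0^1c\T e^{s\tau A}\tz\,ds,\qquad\partial_\tau^jQ_0(0,\tz)=\frac{c\T A^j\tz}{j+1}\quad(j\ge1).
\]

\begin{lemma}\label{lem:cusp}
Let $c\T$ and $c\T A$ be linearly independent, and define
\begin{align*}
\Pi&:=\{\tz\mid\eta+c\T\tz=0,\ c\T A\tz=0\},\\
\Sigma&:=\{\tz\in\Pi\mid c\T A^2\tz>0,\ Q_0(\tau,\tz)>0\text{ for all }\tau>0\}.
\end{align*}
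Then $\Sigma$ is nonempty and relatively open in $\Pi$. For every $\tz\in\Sigma$ and every small $\theta>0$, there is $\tz_\theta=\tz+O(\theta)$ such that $Q_0(\cdot,\tz_\theta)$ is nonnegative on $\R_+$ and vanishes only at $\theta$.\fin
\end{lemma}

\begin{IEEEproof}
Let $\chi$ be the monic polynomial of least degree with $c\T\chi(A)=0$. It has degree $r\ge2$, and it is Hurwitz because it divides the characteristic polynomial of $A$. The rows $c\T,\dots,c\T A^{r-1}$ are independent, so the functions $y(\tau)=c\T e^{\tau A}\tz$ are exactly the solutions of $\chi(d/d\tau)y=0$.

Choose a real quadratic factor $s^2+a_1s+a_0$ of $\chi$. Then $a_0,a_1>0$, and we can choose $\tz$ so that
\[
y''+a_1y'+a_0y=0,\qquad y(0)=-\eta,\qquad y'(0)=0 .
\]
This gives $\tz\in\Pi$ and $c\T A^2\tz=a_0\eta>0$. For $\tau>0$, the energy $(y')^2+a_0y^2$ is strictly below its initial value $a_0\eta^2$, so $\eta+y(\tau)>0$. Hence $\tz\in\Sigma$.

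Now take any $\tz\in\Sigma$. There is $\tau_0>0$ such that $\partial_\tau^2Q_0(\cdot,\tz)>0$ on $[0,\tau_0]$. On $[\tau_0,\infty)$, the function $Q_0(\cdot,\tz)$ has a positive lower bound, because it is positive and tends to $\eta$. Since $e^{\tau A}$ is bounded on $\R_+$, both properties persist for all vectors near $\tz$. This proves that $\Sigma$ is open in $\Pi$.

Finally, the affine map $\big(Q_0(\theta,\cdot),\partial_\tau Q_0(\theta,\cdot)\big)$ depends smoothly on $\theta$. For $\theta=0$ it has rank two and vanishes at $\tz$. It therefore has a zero $\tz_\theta=\tz+O(\theta)$. Strict convexity on $[0,\tau_0]$ and positivity on $[\tau_0,\infty)$ give the last claim.
\end{IEEEproof}

The state $\tz_\theta$ has $q>0$ and exactly one grazing return. It is therefore reversing as soon as $\gamma(\theta,\tz_\theta)>0$.

We next compute the clearance. Let $Z(\tau)$ be the boundary-layer solution, and let $(\hat x,\hat z):=\partial_\ep\phi|_{\ep=0}$. Differentiating~\eqref{eq:fast} and the definition of $Q$ gives
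\[
\hat x'=f(\bar x,Z),\qquad\hat z'=A\hat z+\nabla_xg(Z,\bar x)\hat x,\qquad\tau^2\gamma=\int_0^\tau\big(\nabla_xq\T\hat x+c\T\hat z\big)\,ds,
\]
with $\hat x(0)=0$ and $\hat z(0)=0$. The derivative of the policy enters only through the term $B\nabla\pi(\bar x)$ of $\nabla_xg$. Hence
\begin{equation}\label{eq:clearance}
\tau^2\gamma=\mathcal R(\tau)+\int_0^\tau S(\tau-s)\nabla\pi(\bar x)\hat x(s)\,ds,\qquad S(t):=\int_0^tc\T e^{sA}B\,ds,
\end{equation}
where $\mathcal R$ and $\hat x$ depend on the policy only through the value $\pi(\bar x)$. For system~\eqref{eq:layered} we have $\nabla_xq=\nabla^2h(\bar x)\hat x'$ and $\nabla_xg=B\nabla\pi(\bar x)$, so that
\begin{equation}\label{eq:R}
\mathcal R(\tau)=\tfrac12\hat x(\tau)\T\nabla^2h(\bar x)\hat x(\tau).
\end{equation}

Suppose now that~\eqref{eq:eigen} fails at $\bar x$, and let $\pi_0$ be a safe policy. The function $S$ is analytic and tends to $-c\T A^{-1}B\ne0$. So there are $k_0\in\R^m$ and $t_0>0$ with $S(t)k_0>0$ on $(0,t_0)$. Take $\tz_\theta$ from Lemma~\ref{lem:cusp} with $\theta<t_0$.

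The policy $\pi_0+\kappa hk_0$ agrees with $\pi_0$ on $\partial\cC$. It is therefore safe and has the same grazing returns. Since $\nabla h(\bar x)\T\hat x(s)=sQ_0(s,\tz_\theta)$, formula~\eqref{eq:clearance} shows that this change of policy adds
\[
\kappa\int_0^\theta S(\theta-s)k_0\;s\,Q_0(s,\tz_\theta)\,ds
\]
to $\theta^2\gamma(\theta,\tz_\theta)$. The integral is positive, so $\tz_\theta$ is reversing for large $\kappa$. By Theorem~\ref{th:general}, semiglobal nesting then fails.

\subsection{Proof of Theorem~\ref{th:layered}. Part I: Sufficiency for Global Nesting}\label{app:suff}

Consider~\eqref{eq:lag} with a safe policy. The sets $\cM(\ep)$ depend only on the restriction of $\pi$ to $\cC$, so we may assume that $\pi$ has compact support. All solutions are then global. Set
\[
P:=\sup\norm\pi,\qquad L:=\sup\norm{\nabla\pi},\qquad D:=\operatorname{diam}\cC,
\]
and let $\nu:=\nabla h/\norm{\nabla h}$ be the inward unit normal on $\partial\cC$. With $W(t):=1-e^{-t/\ep}\in[0,1)$, any solution of $\ep\ddot y+\dot y=u$ satisfies
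\begin{equation}\label{eq:duhamel}
y(t)=y(0)+\ep W(t)\dot y(0)+\int_0^tW(t-s)u(s)\,ds .
\end{equation}
This applies in particular to $y=x_\ep$ with $u=\pi(x_\ep)$. The following lemma does not need convexity.

\begin{lemma}\label{lem:global}
Let $\nu\T\pi\ge\eta_0>0$ on $\partial\cC$, let $8\ep LP\le\eta_0$, and set
\[
T_\ep:=2\ep\ln\frac{4(D/\ep+P)}{\eta_0}.
\]
Every state in $\cM(\ep)$ satisfies $\norm{z_0}\le2D/\ep+P$. If a state satisfies this bound and $\ep'\le\ep$, then it belongs to $\cM(\ep')$ if and only if $x_{\ep'}(t)\in\cC$ on $[0,T_\ep]$.\fin
\end{lemma}

\begin{IEEEproof}
For a state in $\cM(\ep)$, formula~\eqref{eq:duhamel} at $t=\ep$ gives $\ep(1-e^{-1})\norm{z_0}\le D+\ep Pe^{-1}$. This implies the bound.

For the parameter $\ep'$, the error $\tz=z-\pi(x)$ satisfies $\dot\tz=-\tz/\ep'-\nabla\pi(x)(\pi(x)+\tz)$. Since $\eta_0\le P$, we have $\ep L\le1/8$. Therefore, for $t\ge T_\ep$,
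\[
\norm{\tz(t)}\le e^{-t/(2\ep)}\norm{\tz(0)}+2\ep LP\le\tfrac12\eta_0+\tfrac14\eta_0 .
\]
From time $T_\ep$ on, $\nu\T\dot x\ge\eta_0/4$ whenever $x\in\partial\cC$, so the solution cannot leave $\cC$.
\end{IEEEproof}

Now let $\cC$ be convex. There are $\delta,\eta_0>0$ such that
\begin{equation}\label{eq:cap}
\bar x\in\partial\cC,\quad x\in\cC,\quad\nu(\bar x)\T(x-\bar x)\le\delta\quad\Longrightarrow\quad\nu(\bar x)\T\pi(x)\ge\eta_0 .
\end{equation}
Indeed, convexity gives $\nu(\bar x)\T(x-\bar x)\ge0$. In case of equality, $x$ is a boundary point with $\nu(x)=\nu(\bar x)$, so $\nu(\bar x)\T\pi(x)>0$. Compactness then yields~\eqref{eq:cap}.

Since $T_\ep\to0$, we can choose $\bar\ep$ so that
\begin{equation}\label{eq:threshold}
T_\ep\le\frac14\min\Big\{\frac{\eta_0}{LP},\ \frac\delta P,\ \frac{\delta}{LD}\Big\}\qquad\text{for all }\ep\in(0,\bar\ep).
\end{equation}
This implies $LT_\ep\le1/4$. It also implies $8\ep LP\le\eta_0$, because $T_\ep\ge2\ep$.

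Fix $\ep<\bar\ep$ and $w\in\cM(\ep)$, and write $x=x_\ep$. The main step is to prove that
\begin{equation}\label{eq:contact}
t^*\in(0,T_\ep],\quad x(t^*)\in\partial\cC\quad\Longrightarrow\quad\nu_*\T\partial_\ep x(t^*)<0,
\end{equation}
where $\nu_*:=\nu(x(t^*))$. Define
\[
\xi(t):=\ep\,\partial_\ep x(t)+t\dot x(t),\qquad\zeta(t):=\ep(e^{t/\ep}-1)\dot x(t)-\xi(t).
\]
These are the derivatives $\ep\partial_\ep x$ at fixed $t/\ep$ and $-\ep\partial_\ep x$ at fixed $\ep W(t)$, respectively. The trajectory is safe, so $\nu_*\T\dot x(t^*)=0$, and therefore
\begin{equation}\label{eq:same}
\ep\,\nu_*\T\partial_\ep x(t^*)=\nu_*\T\xi(t^*)=-\nu_*\T\zeta(t^*).
\end{equation}

Let $\cL y:=\ep\ddot y+\dot y-\nabla\pi(x)y$. Differentiating $\ep\ddot x+\dot x=\pi(x)$ gives $\cL(\partial_\ep x)=-\ddot x$ and $\cL\dot x=0$. Hence $\cL(\varphi\dot x)=(\ep\ddot\varphi+\dot\varphi)\dot x+2\ep\dot\varphi\ddot x$ for every scalar function $\varphi$. It follows that
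\[
\cL\xi=\pi(x),\qquad\cL\zeta=(2e^{t/\ep}-1)\pi(x),
\]
with $\xi(0)=\zeta(0)=\dot\zeta(0)=0$ and $\dot\xi(0)=z_0$. By~\eqref{eq:duhamel},
\begin{align}
\xi(t)&=x(t)-x_0+\int_0^tW(t-s)\nabla\pi(x(s))\xi(s)\,ds,\label{eq:xi}\\
\zeta(t)&=\int_0^tW(t-s)\big[(2e^{s/\ep}-1)\pi(x(s))+\nabla\pi(x(s))\zeta(s)\big]\,ds.\label{eq:zeta}
\end{align}
Let $d:=\nu_*\T(x_0-x(t^*))\ge0$ be the initial distance from the supporting hyperplane at the contact point.

\emph{Case 1: $d>\delta/2$.} Since $LT_\ep\le1/4$, equation~\eqref{eq:xi} gives $\norm\xi\le\frac43D$ on $[0,t^*]$. By~\eqref{eq:threshold},
\[
\nu_*\T\xi(t^*)\le-d+\tfrac43LDT_\ep<-\tfrac12\delta+\tfrac13\delta<0 .
\]

\emph{Case 2: $d\le\delta/2$.} By~\eqref{eq:duhamel}, on $[0,t^*]$ we have
\[
\nu_*\T(x(t)-x(t^*))=d+\ep W(t)\nu_*\T z_0+r(t),\qquad|r(t)|\le PT_\ep .
\]
Evaluating at $t^*$ gives $\ep W(t^*)\nu_*\T z_0\le PT_\ep$. Since $0\le W(t)\le W(t^*)$, it follows that $\nu_*\T(x(t)-x(t^*))\le d+2PT_\ep\le\delta$. Hence~\eqref{eq:cap} gives $\nu_*\T\pi(x(t))\ge\eta_0$ on all of $[0,t^*]$.

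The function $G(t):=\int_0^tW(t-s)(2e^{s/\ep}-1)\,ds$ is increasing, and positive for $t>0$. So~\eqref{eq:zeta} gives $\norm\zeta\le\frac43PG(t^*)$ on $[0,t^*]$, and then
\[
\nu_*\T\zeta(t^*)\ge\big(\eta_0-\tfrac43LPT_\ep\big)G(t^*)\ge\tfrac23\eta_0G(t^*)>0 .
\]
In both cases, \eqref{eq:same} proves~\eqref{eq:contact}.

We now show that every $t\in[0,T_\ep]$ has a relative neighborhood on which $h(x_{\ep'}(\cdot))\ge0$ for all $\ep'$ slightly below $\ep$. If $h(x(t))>0$, this follows from continuity. At a contact with $t>0$, it follows from~\eqref{eq:contact}. If $t=0$ and $h(x_0)=0$, safety requires $\nabla h(x_0)\T z_0\ge0$, and continuity again suffices when this inequality is strict.

In the remaining case, $h(x_0)=\nabla h(x_0)\T z_0=0$. The function $\psi(t,\ep'):=\partial_{\ep'}h(x_{\ep'}(t))$ then satisfies
\[
\psi(0,\ep')=\partial_t\psi(0,\ep')=0,\qquad\partial_t^2\psi(0,\ep')=-\frac{\nabla h(x_0)\T\pi(x_0)}{(\ep')^2}<0 .
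\]
So $\psi\le0$ near $(0,\ep)$, which gives the required neighborhood.

By compactness of $[0,T_\ep]$ and Lemma~\ref{lem:global}, $w\in\cM(\ep')$ for all $\ep'$ slightly below $\ep$. Thus the set $\{\ep\in(0,\bar\ep)\mid w\in\cM(\ep)\}$ contains a left neighborhood of each of its points. It is also closed in $(0,\bar\ep)$, by continuous dependence. It therefore contains $(0,\ep_2]$ whenever it contains $\ep_2$. Since $\bar\ep$ does not depend on $w$, the maximal safe sets are globally nested.

\subsection{Proof of Theorem~\ref{th:layered}. Part II: Necessity for Global Nesting}\label{app:nec}

Suppose that global nesting holds for every safe policy. Theorem~\ref{th:affine} applies, because $\pi=\nabla h$ is safe and $c\T A^{-1}B=-\nabla h\T\ne0$. Every unit vector $\nu$ is the inward normal at a minimizer of $\nu\T x$ over $\cC$. So every nonzero vector in the row space of $F$ is a left eigenvector of $A$, which forces $FA=-aF$ for a single $a>0$. Observability then makes $F$ injective. Since $F$ has rank $n$, we conclude that $p=n$ and $A=-aI$.

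It remains to consider~\eqref{eq:lag} on a connected set $\cC$ that is not convex. We use the following classical fact~\cite[Sec.~2.1]{hormander1994}: a connected domain $\{h>0\}$ with smooth regular boundary is convex if $v\T\nabla^2h(x)v\le0$ for all boundary points $x$ and all tangent vectors $v$ at $x$. Hence there are $\bar x\in\partial\cC$ and a tangent vector $v$ with $v\T\nabla^2h(\bar x)v>0$.

Write $\nu=\nu(\bar x)$ and $\ell(\theta):=\bar x+(\theta-1)v$ for $\theta\in[0,2]$. After shortening $v$, we have $h(\ell(\theta))>0$ for $\theta\ne1$ and $\nu\T\nabla h>0$ on the whole segment. Take a compactly supported safe policy $\pi_0$. Take also a smooth function $\beta\ge0$ that is supported in the interior of $\cC$ and is positive at $\ell(1/2)$. The policy $\pi:=\pi_0-\kappa\beta\nu$ is safe, and we fix $\kappa$ so large that
\begin{equation}\label{eq:Lambda}
\Lambda(\lambda):=-\int_0^1(1-\sigma)\frac{2\lambda+\sigma}{(2\lambda-\sigma)^3}\,\nu\T\pi(\ell(\sigma))\,d\sigma>0\qquad\text{for all }\lambda\in[\tfrac34,1].
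\end{equation}

Consider the states
\[
w(s,\ep):=\big(\ell(0)+s\nu,\ 2v/\ep\big),
\]
which satisfy the velocity bound of Lemma~\ref{lem:global}. By~\eqref{eq:duhamel}, $x_\ep(t)$ is within $PT_\ep$ of $\ell(2W(t))+s\nu$ on $[0,T_\ep]$. Moreover, $T_\ep\to0$ and $W(T_\ep)\to1$. Hence, uniformly for small $s$,
\[
\min_{t\in[0,T_\ep]}h(x_\ep(t))\longrightarrow\min_{\theta\in[0,2]}h(\ell(\theta)+s\nu)\qquad(\ep\to0).
\]
The limit has the sign of $s$, so the left-hand side vanishes for some $s_\ep\to0$. By Lemma~\ref{lem:global}, $w(s_\ep,\ep)\in\cM(\ep)$. Its trajectory touches $\partial\cC$ at a time $t_\ep$, and $\theta_\ep:=2W(t_\ep)\to1$.

Now run the system from $w(s,\ep)$ with the parameter $\lambda\ep$, where $\lambda\in[\frac34,1]$. The standard substitution $\theta=2\lambda(1-e^{-t/(\lambda\ep)})$ removes the damping. The slow state $X(\theta)$ then solves
\[
\frac{d^2X}{d\theta^2}=\frac{\ep\lambda}{(2\lambda-\theta)^2}\,\pi(X),\qquad X(0)=\ell(0)+s\nu,\qquad\frac{dX}{d\theta}(0)=v .
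\]
For $\theta\in[0,\frac54]$, the solution is smooth in $(\theta,\lambda,\ep,s)$, including at $\ep=0$, where it equals $\ell(\theta)+s\nu$ for every $\lambda$. Thus $\ep^{-1}\partial_\lambda h(X)$ extends continuously to $\ep=0$. Its value at $(\theta,\ep,s)=(1,0,0)$ is $\norm{\nabla h(\bar x)}\Lambda(\lambda)$, which is positive by~\eqref{eq:Lambda}.

For small $\ep$ and $s=s_\ep$, the quantity $h(X(\theta_\ep))$ is therefore strictly increasing in $\lambda\in[\frac34,1]$, and it vanishes at $\lambda=1$. Hence
\[
w(s_\ep,\ep)\in\cM(\ep)\setminus\cM(\lambda\ep)\qquad\text{for all }\lambda\in[\tfrac34,1),
\]
contrary to global nesting. The slow components of these states converge to the interior point $\ell(0)$. So the restriction to compact sets in the first statement of Theorem~\ref{th:general} cannot be removed.

\subsection{Proof of Theorem~\ref{th:layered}. Part III: Obstacle Dichotomy}\label{app:obstacle}

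Suppose first that $\R^n\setminus\cC$ has a bounded component, and let $\bar x$ maximize $\norm x$ over its closure. Then $\bar x$ is a local maximizer of $\norm x^2/2$ subject to $h\le0$. The optimality conditions give $\bar x=\lambda\nabla h(\bar x)$ with $\lambda>0$, and $\lambda v\T\nabla^2h(\bar x)v\ge\norm v^2$ for all tangent vectors $v$. So the curvature hypothesis holds.

For a uniform first-order lag, the claim follows from Theorem~\ref{th:affine}. Assume now that the inner loop is of another type, and fix a safe policy. Let $\Omega_0$ be the nonempty, relatively open subset of $\partial\cC$ on which the tangential Hessian is positive definite. The Gauss map is a local diffeomorphism on $\Omega_0$, so the normals there fill an open subset of the unit sphere.

Consider a point $\bar x\in\Omega_0$ at which $c\T$ and $c\T A$ are independent. For $\tz\in\Sigma$, the velocity $v=\pi(\bar x)+F\tz$ is tangent to $\partial\cC$, and~\eqref{eq:atzero} gives
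\[
\gamma(0,\tz)=\tfrac12v\T\nabla^2h(\bar x)v .
\]
If $v\ne0$ for some $\tz\in\Sigma$, then $\gamma(\theta,\tz_\theta)>0$ for small $\theta$, and Lemma~\ref{lem:cusp} provides a reversing state. If instead $v=0$ on all of $\Sigma$, then $F$ vanishes on $\ker c\T\cap\ker c\T A$, because $\Sigma$ is open in $\Pi$. Since $F$ has rank $n\ge2$, this forces
\begin{equation}\label{eq:exception}
n=2\qquad\text{and}\qquad\text{row space of }F=\operatorname{span}\{c\T,c\T A\}.
\end{equation}

\emph{Case 1: $p>n$.} The vectors $\nu$ for which $\nu\T FA$ lies in the row space of $F$ form a subspace of $\R^n$. It is proper, since otherwise $\ker F\ne\{0\}$ would be $A$-invariant, contrary to observability. Choose $\bar x\in\Omega_0$ with normal outside this subspace. Then $c\T$ and $c\T A$ are independent and~\eqref{eq:exception} fails, so there is a reversing state.

\emph{Case 2: $p=n$.} We change coordinates so that $F=I$. Then $B=-A$, $\zeq=\pi$ and $c=\nabla h$. As $A$ is not scalar, its real left eigenvectors lie in finitely many proper subspaces. Hence the set $\Omega\subseteq\Omega_0$ on which $c\T$ and $c\T A$ are independent is nonempty and relatively open. By the argument above, we are done unless $n=2$ and $v=0$ at every point of $\Omega$. In that case $\Sigma=\Pi=\{-\pi(x)\}$, so
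\begin{equation}\label{eq:constraint}
\nabla h(x)\T A\pi(x)=0\qquad\text{for all }x\in\Omega .
\end{equation}

We treat this last case by expanding the clearance to higher order. Fix $\bar x\in\Omega$, and put $H:=\nabla^2h(\bar x)$ and $b:=-A\pi(\bar x)$. The vector $b$ is nonzero because the policy is safe, and it is tangent by~\eqref{eq:constraint}. Differentiating~\eqref{eq:constraint} in the direction $b$ gives
\begin{equation}\label{eq:derived}
c\T A\nabla\pi(\bar x)b=b\T Hb>0 .
\end{equation}

The states of Lemma~\ref{lem:cusp} have velocity $z_\theta:=\pi(\bar x)+\tz_\theta=O(\theta)$. Their boundary-layer solution satisfies $Z'(0)=Az_\theta+b$ and $Z''(0)=A^2z_\theta+Ab$. Since $c\T b=0$, the equations $Q_0(\theta,\tz_\theta)=\partial_\tau Q_0(\theta,\tz_\theta)=0$ become
\[
c\T z_\theta=O(\theta^2),\qquad\tfrac12c\T Az_\theta+\tfrac13\theta\,c\T Ab=O(\theta^2).
\]
The rows $c\T$ and $c\T A$ form a basis, so $z_\theta=-\frac23\theta b+O(\theta^2)$. Consequently,
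\[
\hat x(s)=\int_0^sZ(\sigma)\,d\sigma=\big(\tfrac12s^2-\tfrac23\theta s\big)b+O(\theta^3),\qquad0\le s\le\theta .
\]
Moreover, $S(t)=-t\,c\T A+O(t^2)$, and
\[
\int_0^\theta(\theta-s)\big(\tfrac12s^2-\tfrac23\theta s\big)\,ds=-\tfrac5{72}\theta^4 .
\]
Substituting into~\eqref{eq:clearance} and~\eqref{eq:R}, and using~\eqref{eq:derived}, we obtain
\[
\theta^2\gamma(\theta,\tz_\theta)=\frac{\theta^4}{72}\,b\T Hb+\frac{5\theta^4}{72}\,c\T A\nabla\pi(\bar x)b+O(\theta^5)=\frac{\theta^4}{12}\,b\T Hb+O(\theta^5).
\]
This is positive for small $\theta$, so a reversing state exists in this case too. The third statement of Theorem~\ref{th:general} completes the proof.

\begin{thebibliography}{99}

\bibitem{ames2019} A.~D. Ames, S.~Coogan, M.~Egerstedt, G.~Notomista, K.~Sreenath, and P.~Tabuada, ``Control barrier functions: Theory and applications,'' in \emph{European Control Conference}, 2019, pp. 3420--3431.

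\bibitem{cohen2024} M.~H. Cohen, T.~G. Molnar, and A.~D. Ames, ``Safety-critical control for autonomous systems: Control barrier functions via reduced-order models,'' \emph{Annual Reviews in Control}, vol.~57, 2024.

\bibitem{molnar2022} T.~G. Molnar, R.~K. Cosner, A.~W. Singletary, W.~Ubellacker, and A.~D. Ames, ``Model-free safety-critical control for robotic systems,'' \emph{IEEE Robotics and Automation Letters}, vol.~7, no.~2, pp. 944--951, 2022.

\bibitem{ames2026} A.~D. Ames, J.~Moeller, M.~de~Sa, and P.~Tabuada, ``Safety of layered control systems via control barrier morphisms,'' arXiv:2610.38108, 2026.

\bibitem{dallanese2026} E.~Dall'Anese, ``Local safety filters for networked systems via two-time-scale design,'' arXiv:2603.03632, 2026.

\bibitem{krishnamurthy2026} P.~Krishnamurthy and F.~Khorrami, ``Adaptive control barrier functions for nonlinear singularly perturbed systems,'' arXiv:2611.34866, 2026.

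\bibitem{source} S.~Di~Gregorio, G.~Carnevale, and G.~Notarstefano, ``Singular perturbations for control systems safety,'' arXiv:2611.01266, 2026.

\bibitem{conference} S.~Di~Gregorio, G.~Carnevale, and G.~Notarstefano, ``Safe control of feedback-interconnected systems via singular perturbations,'' arXiv:2604.02132, 2026.

\bibitem{gilbert1991} E.~G. Gilbert and K.~T. Tan, ``Linear systems with state and control constraints: The theory and application of maximal output admissible sets,'' \emph{IEEE Transactions on Automatic Control}, vol.~36, no.~9, pp. 1008--1020, 1991.

\bibitem{dedona2013} J.~A. De~Don\'a and J.~L\'evine, ``On barriers in state and input constrained nonlinear systems,'' \emph{SIAM Journal on Control and Optimization}, vol.~51, no.~4, pp. 3208--3234, 2013.

\bibitem{gaitsgory2006} V.~Gaitsgory, ``Averaging and near viability of singularly perturbed control systems,'' \emph{Journal of Convex Analysis}, vol.~13, no.~2, pp. 329--352, 2006.

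\bibitem{bec2020} J.~Bec, C.~Siewert, and R.~Vall\'ee, ``Effect of gravitational settling on the collisions of small inertial particles with a sphere,'' arXiv:2009.03154, 2020.

\bibitem{hormander1994} L.~H\"ormander, \emph{Notions of Convexity}. Birkh\"auser, 1994.

\end{thebibliography}

\end{document}
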